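\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Hz}{\mathbb H}
\newcommand{\Rz}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cF}{\mathcal F_\beta^r}
\newcommand{\cG}{\mathcal G_\gamma^d}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\hl}{\widehat\ell}
\newcommand{\whm}{\widehat m}
\newcommand{\hM}{\widehat M_n}
\newcommand{\hp}{\widehat{\mathrm p}}
\newcommand{\hG}{[\widehat\Gamma]}
\newcommand{\hg}{[\widehat g]}
\newcommand{\uk}{{\underline k}}
\newcommand{\um}{{\underline m}}
\newcommand{\uN}{{\underline N}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bR}{\mathbf R}
\newcommand{\bU}{\mathbf U}
\newcommand{\ba}{\mathbf a}
\newcommand{\bv}{\mathbf v}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\nv}[1]{\lVert#1\rVert}
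\newcommand{\ip}[1]{\langle#1\rangle}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Adaptive estimation of linear functionals\\ in functional linear models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johannes and Schenk proposed a data-driven estimator of a linear functional of the slope in Gaussian functional linear regression, and stated that it is minimax up to a logarithmic factor. We give a short, self-contained proof for the same estimator. The candidate estimators are linear in the responses, and their weight vectors have orthogonal increments. The selection step therefore reduces to Pythagoras' theorem and the Cauchy--Schwarz inequality at one deterministic dimension. The side condition of the original theorem is not needed. Its statement does need one correction: the estimator uses at most $n^{1/4}$ dimensions, which for some classes is too few. We determine exactly when the stated bound is true and prove it in all those cases. When the cap $n^{1/4}$ is raised to $n$, the same proof gives the bound for all classes.
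\end{abstract}

{\footnotesize
\noindent\emph{Keywords:} Adaptation, Linear functional, Lepski's method, Nested least squares, Functional linear regression.\\
\emph{AMS subject classifications:} Primary 62J05; secondary 62G05, 62G20.\par}

\section{Introduction}
A real response $Y$ and a centered random element $X$ of a separable real Hilbert space $(\Hz,\ip{\cdot,\cdot})$ follow a functional linear model if
\begin{equation}\label{model}
Y=\ip{\phi,X}+\sigma\varepsilon,\qquad\sigma>0,
\end{equation}
where the slope $\phi\in\Hz$ is unknown and $\varepsilon$ has mean zero and variance one. From $n$ independent copies of $(Y,X)$ one wishes to recover $\ell(\phi)$ for a given linear functional $\ell$, such as a point evaluation or a local average. The covariance operator $\Gamma$ of $X$ is unknown too. Given a class $\cF$ of slopes and a class $\cG$ of operators, an estimator $\widetilde\ell$ is judged by
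\[
\cR[\widetilde\ell\,]:=\sup_{\phi\in\cF}\sup_{\Gamma\in\cG}\Ex|\widetilde\ell-\ell(\phi)|^2 .
\]

\citet{CH} studied this problem for continuous functionals. \citet{JS13} treated general functionals by inserting the $m$-dimensional projection estimator of \citet{CJ10} into $\ell$. The resulting estimator $\hl_m$ reaches the minimax rate $\cR_*[1/n]$ when $m$ is tuned to the two classes. \citet{JS}, henceforth JS, choose the dimension from the data by a criterion modeled on \citet{GL}. Related criteria appear in \citet{BJ} and \citet{CJ12}. The main result of JS, their Theorem~3.1, asserts under a side condition that the selected dimension $\whm$ satisfies
\begin{equation}\label{goal}
\cR[\hl_{\whm}]\leq C\,\cR_*\big[(1+\log n)/n\big]\qquad\text{for all }n\geq1 .
\end{equation}
Their argument is the only one we know of. It consists of a selection lemma, two propositions and nine auxiliary lemmas. It bounds the errors of the Galerkin solutions, expands the inverses of the empirical covariance matrices, and compares the random penalties and the random range of dimensions with deterministic counterparts from both sides.

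The aim of this paper is a proof that needs none of these steps. It rests on three observations.
\begin{enumerate}
\item The minimum of the criterion is always zero. Hence $\whm$ is the smallest dimension $m$ that is \emph{accepted}, meaning that for each $k>m$ the square $|\hl_k-\hl_m|^2$ is at most the increment of the penalty.
\item Apart from thresholding, $\hl_k=\ba_k^t\bY$, where $\bY$ is the vector of responses and the vectors $\ba_k$ have orthogonal increments. Hence the increment of the penalty dominates a multiple of $\nv{\ba_k-\ba_m}^2$.
\item The vector $\ba_k-\ba_m$ annihilates the first $m$ columns of the design. By Cauchy--Schwarz, $m$ is thus accepted with high probability once the rest of the signal has variance at most $\sigma^2(1+\log n)/n$. The first dimension at which the classes guarantee this also balances bias and variance.
\end{enumerate}

One correction to the statement is unavoidable. JS search only among dimensions up to $N=\lfloor n^{1/4}\rfloor$. Their proof uses that the optimal dimension is eventually at most $N$, but their hypotheses do not imply this, and Section~\ref{sec:ex} shows that \eqref{goal} can then fail. We therefore keep the cap $N$ as a parameter. For the original cap we prove \eqref{goal} in every case in which it is true. For $N=n$ we prove it without exception. The side condition is never used.

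Several ingredients are borrowed. Choosing the smallest accepted index is the method of \citet{L90}. Thresholds proportional to the standard deviation of a difference of estimators are used by \citet{LLP} and \citet{SW}. The latter paper, on fixed designs, is closest to our treatment of the selection step: it shows that one good index is accepted and then applies the triangle inequality. The orthogonality in the second observation is the variance identity familiar from \citet{Ha}. Handling a random design on an event where empirical and true norms are equivalent is standard, see \citet{Ba}. What we add is that the rule of JS has this structure, and the choice of the comparison dimension.

Section~\ref{sec:mar} recalls the estimator and the classes. Section~\ref{sec:urb} states the results and proves the risk bound. Section~\ref{sec:ex} treats examples, among them the counterexample. The Appendix proves two textbook facts and the exact condition on the cap. Numbered statements of JS refer to the arXiv version of December 2011.

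\section{Methodology and review}\label{sec:mar}
As in JS, $\Ex\ip{X,X}<\infty$, and $X$ and $\varepsilon$ are jointly Gaussian and uncorrelated, hence independent. The operator $\Gamma$, defined by $\ip{\Gamma h,h'}=\Ex\ip{h,X}\ip{h',X}$, is strictly positive. Fix an orthonormal basis $(\psi_j)_{j\geq1}$ of $\Hz$, which need not diagonalize $\Gamma$. Put $[h]_j:=\ip{h,\psi_j}$ and $[\ell]_j:=\ell(\psi_j)$, with the normalization $[\ell]_1=1$. The vectors of the first $k$ coefficients are $[h]_\uk$ and $[\ell]_\uk$. We write $\nv\cdot$ for the Euclidean norm, $\nv\cdot_s$ for the spectral norm, and
\[
x_n:=(1+\log n)/n\in[1/n,1].
\]

\subsection{Adaptive estimation procedure}
\paragraph{The candidate estimators.}
Let $\bY:=(Y_1,\dots,Y_n)^t$; other bold letters denote samples in the same way. Let $\bX_k$ be the $n\times k$ matrix with entries $[X_i]_j$. For $k\leq n$ it has rank $k$ almost surely, and we discard the exceptional null set. With $\hG_\uk:=\bX_k^t\bX_k/n$ and $\hg_\uk:=\bX_k^t\bY/n$, set
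\[
\hl_k:=\begin{cases}[\ell]_\uk^t\hG_\uk^{-1}\hg_\uk&\text{if }\nv{\hG_\uk^{-1}}_s\leq n,\\0&\text{otherwise.}\end{cases}
\]

\paragraph{The selection rule.}
Fix a cap $N\in\{1,\dots,n\}$. Let $\hM$ be the largest $M\in\{1,\dots,N\}$ such that
\begin{equation}\label{adm}
\nv{[\ell]_\uk}^2\leq n\quad\text{and}\quad\nv{\hG_\uk^{-1}}_s\nv{[\ell]_\uk}^2\leq1/x_n\qquad\text{for all }2\leq k\leq M .
\end{equation}
For $1\leq m\leq\hM$ the penalty and the contrast are
\begin{align*}
\hp_m&:=700\Big(\frac2n\nv\bY^2+2\hg_\um^t\hG_\um^{-1}\hg_\um\Big)\cdot\max_{1\leq k\leq m}[\ell]_\uk^t\hG_\uk^{-1}[\ell]_\uk\cdot x_n,\\
\kappa_m&:=\max_{m\leq k\leq\hM}\big\{|\hl_k-\hl_m|^2-\hp_k\big\}.
\end{align*}
Finally, $\whm$ is the smallest minimizer of $\kappa_m+\hp_m$ over $1\leq m\leq\hM$. For $N=\lfloor n^{1/4}\rfloor$, the estimator $\hl_{\whm}$ is exactly that of JS, numerical constants included.

\subsection{Review of minimax theory}
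\paragraph{Assumptions and notations.}
For a positive sequence $w$ let $\nv h_w^2:=\sum_jw_j[h]_j^2$. Given $r>0$, $d\geq1$ and positive sequences $\beta,\gamma$, the class of slopes is $\cF:=\{h\in\Hz:\nv h_\beta^2\leq r\}$. On it, $\ell(h)=\sum_j[\ell]_j[h]_j$. The class $\cG$ consists of the strictly positive nuclear operators $\Gamma$ with
\[
d^{-2}\nv h_{\gamma^2}^2\leq\ip{\Gamma h,\Gamma h}\leq d^2\nv h_{\gamma^2}^2\qquad\text{for all }h\in\Hz .
\]
The following is Assumption~2.1 of JS.
\begin{assumption}\label{ass}
We have $\beta_1=\gamma_1=1$, $\beta_j\uparrow\infty$ and $\gamma_j\downarrow0$, and the series $\sum_j\gamma_j$ and $\sum_j[\ell]_j^2/\beta_j$ converge.
\end{assumption}
We abbreviate
\[
\theta_j:=\frac{\gamma_j}{\beta_j},\qquad V_k:=\sum_{j\leq k}\frac{[\ell]_j^2}{\gamma_j},\qquad T_k:=\sum_{j>k}\frac{[\ell]_j^2}{\beta_j},
\]
so that $\theta_1=1$ and $\theta_j\downarrow0$. The rates are
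\[
\cR_k[x]:=\max\{T_k,\ \max(\theta_k,x)V_k\},\qquad\cR_*[x]:=\min_{k\geq1}\cR_k[x].
\]
Since $V_k\geq1$, we have $\cR_*[x_n]\geq1/n$. Let $m_n^\diamond$ be the smallest minimizer of $\cR_k[x_n]$.

\paragraph{Earlier results.}
Under a regularity condition on $\theta$, no estimator has maximal risk of smaller order than $\cR_*[1/n]$; see \citet{JS13} and Section~2.2 of JS. This explains the interest of \eqref{goal} but is not used below. Theorem~3.1 of JS asserts \eqref{goal} for $N=\lfloor n^{1/4}\rfloor$ under Assumption~\ref{ass} and the side condition
\begin{equation}\label{side}
\gamma_{m_n^\diamond}^{-1}\sum_{j\leq m_n^\diamond}[\ell]_j^2=o(1/x_n).
\end{equation}

\paragraph{Illustration.}
JS consider three configurations, each with $p>0$:
\begin{itemize}
\item[\textit{(pp)}] $\beta_j=j^{2p}$ and $\gamma_j=j^{-2a}$, where $a>1/2$;
\item[\textit{(pe)}] $\beta_j=j^{2p}$ and $\gamma_j=\exp(1-j^{2a})$, where $a>0$;
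\item[\textit{(ep)}] $\beta_j=\exp(j^{2p}-1)$ and $\gamma_j=j^{-2a}$, where $a>1/2$.
\end{itemize}

\section{Upper risk bound for the adaptive estimator}\label{sec:urb}
From now on $C$ denotes constants that depend only on $\cF$, $\cG$, $\ell$ and $\sigma^2$. In particular they depend neither on $n$ nor on $N$.

\begin{theo}\label{main}
In the Gaussian model \eqref{model}, under Assumption~\ref{ass}, we have for all $n\geq1$ and $1\leq N\leq n$
\[
\cR[\hl_{\whm}]\leq C\min_{1\leq k\leq N}\cR_k[x_n].
\]
In particular, $\cR[\hl_{\whm}]\leq C\,\cR_*[x_n]$ whenever $m_n^\diamond\leq N$.
\end{theo}

\begin{cor}\label{cor}
Under the same assumptions, \eqref{goal} holds in each of the following cases:
\begin{itemize}
\item[(a)] $N=\lfloor n^{1/4}\rfloor$ and $m_n^\diamond\leq n^{1/4}$ for all large $n$;
\item[(b)] $N=\lfloor n^{1/4}\rfloor$ and $\sup_kk^4\theta_k<\infty$;
\item[(c)] $N=n$.
\end{itemize}
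\end{cor}

\begin{rem}
Case (a) contains every situation that the argument of JS addresses, since their last step needs $m_n^\diamond\leq M_n^-$ for large $n$, where $M_n^-\leq n^{1/4}$. Proposition~\ref{sharp} below settles all remaining situations.\hfill$\square$
\end{rem}

We start with the geometry of the selection rule. For $k\leq N$ define the weight vector $\ba_k:=\bX_k(\bX_k^t\bX_k)^{-1}[\ell]_\uk\in\Rz^n$. It depends only on the regressors, and
\begin{equation}\label{weights}
\bX_k^t\ba_k=[\ell]_\uk,\qquad n\nv{\ba_k}^2=[\ell]_\uk^t\hG_\uk^{-1}[\ell]_\uk,\qquad\hl_k=\ba_k^t\bY\ \text{ if }\nv{\hG_\uk^{-1}}_s\leq n .
\end{equation}

\begin{lem}\label{select}
Let $m\leq\hM$, and suppose that
\[
|\hl_k-\hl_m|^2\leq1400\,x_n\nv\bY^2\nv{\ba_k-\ba_m}^2\qquad\text{for all }m<k\leq\hM .
\]
Then $|\hl_{\whm}-\hl_m|^2\leq2800\,x_n\nv\bY^2\nv{\ba_m}^2$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{select}]
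For $j\leq k$, \eqref{weights} gives $\bX_j^t(\ba_k-\ba_j)=0$, while $\ba_j$ lies in the range of $\bX_j$. Hence $\nv{\ba_k}^2-\nv{\ba_j}^2=\nv{\ba_k-\ba_j}^2$. In particular, the maximum in the penalty is attained at the last index. With $P_k$ the orthogonal projection onto the range of $\bX_k$, we get
\[
\hp_k=1400\,x_n\big(\nv\bY^2+\nv{P_k\bY}^2\big)\nv{\ba_k}^2 .
\]
As $\nv{P_k\bY}$ is non-decreasing, $\hp_k-\hp_m\geq1400\,x_n\nv\bY^2\nv{\ba_k-\ba_m}^2$ for $k\geq m$. Now the criterion
\[
\kappa_j+\hp_j=\max_{j\leq k\leq\hM}\big\{|\hl_k-\hl_j|^2-(\hp_k-\hp_j)\big\}
\]
is non-negative for every $j$ (take $k=j$), and by hypothesis it vanishes at $j=m$. Therefore $\whm\leq m$, and the criterion vanishes at $\whm$ too. Taking $j=\whm$ and $k=m$ yields $|\hl_m-\hl_{\whm}|^2\leq\hp_m$. It remains to use $\nv{P_m\bY}\leq\nv\bY$.
\end{proof}

We also need two textbook facts, whose short proofs are recalled in Appendix~\ref{app:std}.

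\begin{lem}\label{std}
\begin{itemize}
\item[(i)] If $\Gamma\in\cG$, then $d^{-1}\nv h_\gamma^2\leq\Ex\ip{h,X}^2\leq d\nv h_\gamma^2$ for all $h\in\Hz$.
\item[(ii)] Consider $n$ independent copies of a centered Gaussian vector in $\Rz^q$. With probability at least $1-2\cdot9^qe^{-n/128}$, every linear combination $W$ of its coordinates satisfies $\frac12\Ex W^2\leq\frac1n\sum_{i=1}^nW_i^2\leq\frac32\Ex W^2$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\phi\in\cF$ and $\Gamma\in\cG$. Write $x:=x_n$, $\tau^2:=\sigma^2+dr$ and $c:=\sigma^2/\tau^2\leq1$.

\medskip\noindent\emph{Step 1: the comparison dimension.} Put
\[
\bar m:=\max\{j:\theta_j\geq cx\},\qquad m:=\min(\bar m,N),\qquad\delta:=\max(cx,\theta_{m+1}).
\]
Then $\theta_j\geq\delta$ for $j\leq m$ and $\theta_j\leq\delta$ for $j>m$. Hence, for every $k\geq1$,
\begin{equation}\label{balance}
\delta V_m+T_m=\sum_{j\geq1}\frac{[\ell]_j^2}{\gamma_j}\min(\delta,\theta_j)\leq\delta V_k+T_k .
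\end{equation}
We have $\delta=cx$ if $\bar m\leq N$, and $\delta=\theta_{N+1}$ otherwise. In both cases the right side of \eqref{balance} is at most $2\cR_k[x]$ for $k\leq N$. So it suffices to bound the risk by $C(\delta V_m+T_m+1/n)$.

From $cx\bar m\leq\sum_j\gamma_j$ we get $\bar m=O(n/\log n)$. Moreover $\bar m\to\infty$, so
\[
\frac x{\gamma_m}\nv{[\ell]_\um}^2\leq\frac x{\gamma_{\bar m}}\sum_{j\leq\bar m}[\ell]_j^2\leq\frac1c\sum_{j\leq\bar m}\frac{[\ell]_j^2}{\beta_{\bar m}}\longrightarrow0
\]
by dominated convergence, the terms being bounded by $[\ell]_j^2/\beta_j$. Thus there is an $n_0$, not depending on $N$, $\phi$ or $\Gamma$, such that for $n\geq n_0$
\begin{equation}\label{large}
2d\,\gamma_m^{-1}\nv{[\ell]_\um}^2\leq1/x\qquad\text{and}\qquad2\cdot9^{m+2}e^{-n/128}\leq n^{-4}.
\end{equation}
We assume $n\geq n_0$ in Steps 2 and 3.

\medskip\noindent\emph{Step 2: one event.} Let $R:=\sum_{j>m}[\phi]_j[X]_j$, so that
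\[
\bY=\bX_m[\phi]_\um+\bU,\qquad\bU:=\bR+\sigma\beps .
\]
Lemma~\ref{std}(i) gives $\sigma^2\leq\Ex Y^2\leq\tau^2$ and $\Ex R^2\leq dr\theta_{m+1}\leq\tau^2\delta$. Apply Lemma~\ref{std}(ii) to $(Y,R,[X]_1,\dots,[X]_m)$ and use (i) once more. Outside an event of probability $n^{-4}$,
\begin{equation}\label{design}
\frac{\sigma^2}2\leq\frac{\nv\bY^2}n\leq\frac{3\tau^2}2,\qquad\frac{\nv\bR^2}n\leq\frac{3\tau^2\delta}2,\qquad\hG_\um\geq\frac{\operatorname{diag}(\gamma_1,\dots,\gamma_m)}{2d},
\end{equation}
the last inequality being one of quadratic forms. Next let $\bv$ range over $\ba_m$ and the differences $\ba_k-\ba_m$, $m<k\leq N$. These are at most $n$ vectors. Given the regressors, $\bv^t\beps$ is centered normal with variance $\nv\bv^2$. So, outside an event of probability $2ne^{-5nx}\leq n^{-4}$, all of them satisfy
\begin{equation}\label{noise}
(\bv^t\beps)^2\leq10\,nx\nv\bv^2 .
\end{equation}
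Let $\cE$ be the event that \eqref{design} and \eqref{noise} hold; then $P(\cE^c)\leq2n^{-4}$. On $\cE$, Cauchy--Schwarz and $\sigma^2x\leq\tau^2\delta$ give for each of these vectors
\begin{equation}\label{key}
(\bv^t\bU)^2\leq2\nv\bv^2\nv\bR^2+2\sigma^2(\bv^t\beps)^2\leq23\,\tau^2\delta\,n\nv\bv^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the error on $\cE$.} By \eqref{design}, $\nv{\hG_\uk^{-1}}_s\leq2d/\gamma_m$ for $k\leq m$. In view of \eqref{large} and $1/x\leq n$, condition \eqref{adm} holds with $M=m$, so $m\leq\hM$. Also $\hl_k=\ba_k^t\bY$ for all $k\leq\hM$: the threshold is inactive for $k=1$ by \eqref{large}, and for $k\geq2$ by \eqref{adm}, because $\nv{[\ell]_\uk}\geq1$. Finally, \eqref{weights} and \eqref{design} give
\begin{equation}\label{var}
n\nv{\ba_m}^2\leq2dV_m .
\end{equation}
If $m<k\leq\hM$, then $m<N$ and hence $\tau^2\delta=\sigma^2x$. Since $\bX_m^t(\ba_k-\ba_m)=0$, we obtain from \eqref{key} and \eqref{design}
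\[
|\hl_k-\hl_m|^2=\big((\ba_k-\ba_m)^t\bU\big)^2\leq46\,x\nv\bY^2\nv{\ba_k-\ba_m}^2 .
\]
Thus Lemma~\ref{select} applies, and with \eqref{design} and \eqref{var} it yields
\begin{equation}\label{price}
|\hl_{\whm}-\hl_m|^2\leq8400\,d\tau^2xV_m .
\end{equation}
On the other hand, $\hl_m-\ell(\phi)=\ba_m^t\bU-\sum_{j>m}[\ell]_j[\phi]_j$. By \eqref{key}, \eqref{var} and Cauchy--Schwarz,
\[
|\hl_m-\ell(\phi)|^2\leq92\,d\tau^2\delta V_m+2rT_m .
\]
As $x\leq\delta/c$, we conclude that $|\hl_{\whm}-\ell(\phi)|^2\leq C(\delta V_m+T_m)$ on $\cE$.

\medskip\noindent\emph{Step 4: the complement, and small $n$.} For any $n$ and $k\leq\hM$, either $\hl_k=0$, or $\hl_k=\ba_k^t\bY$ with $n\nv{\ba_k}^2\leq\nv{\hG_\uk^{-1}}_s\nv{[\ell]_\uk}^2\leq n$. This follows from the threshold for $k=1$ and from \eqref{adm} for $k\geq2$. So $|\hl_{\whm}|\leq\nv\bY$ always. Since $\Ex\nv\bY^4\leq3n^2\tau^4$ and $\ell(\phi)^2\leq rT_0$,
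\[
\big(\Ex|\hl_{\whm}-\ell(\phi)|^4\big)^{1/2}\leq Cn .
\]
For $n\geq n_0$, the event $\cE^c$ therefore contributes at most $CnP(\cE^c)^{1/2}\leq C/n$ to the risk. For $n<n_0$, the whole risk is at most $Cn\leq Cn_0^2/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case (a), Theorem~\ref{main} gives \eqref{goal} for large $n$. The finitely many other $n$ are absorbed in $C$, because $\cR_1[x_n]\leq T_0$ and $\cR_*[x_n]\geq1/n$. For (b) and (c), note that $T_N\leq T_k+\theta_NV_k$ and $V_N\leq V_k$ when $k>N$. Hence $\cR_N[x_n]\leq(1+n\theta_N)\cR_k[x_n]$ for those $k$. Finally, $n\theta_N$ is bounded: by $16\sup_kk^4\theta_k$ in case (b), and by $\sum_j\gamma_j$ in case (c).
\end{proof}

\begin{rem}
Lemma~\ref{select} takes the place of Lemma~3.2 of JS, a deterministic inequality for arbitrary non-decreasing penalties. The proof of that lemma needs non-negative contrasts, and the inequality can fail for $\kappa$ as defined. In its notation, take $\phi_k=\phi=0$, $\mathrm p_k=6(k+1)$ and $\hl_k=(-1)^k\sqrt{k+1}$. Then the last index $M$ is selected, and the inequality at $m=1$ would read $M+1\leq84$.

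One may prefer to replace $\kappa_m$ by its positive part. Our results cover that rule too. Under the hypothesis of Lemma~\ref{select}, the modified criterion equals $\hp_m$ at $m$ and is at least $\hp_m$ beyond $m$. So again $\whm\leq m$, and $|\hl_m-\hl_{\whm}|^2\leq\kappa_{\whm}+\hp_m\leq2\hp_m$. Only a constant changes.\hfill$\square$
\end{rem}

The exact effect of the cap is measured by the slopes that the first $N$ coordinates of $X$ cannot detect. Define
\[
\omega_N:=\sup\big\{\ell(h)^2:\ h\in\cF,\ \Gamma\in\cG,\ [\Gamma h]_\uN=0\big\}.
\]
The next result is proved in Appendix~\ref{app:sharp}.

\begin{prop}\label{sharp}
Under the assumptions of Theorem~\ref{main}, for all $1\leq N\leq n$,
\[
rT_N\leq\omega_N\leq\cR[\hl_{\whm}]\leq C\big(\cR_*[x_n]+\omega_N\big).
\]
Hence the estimator of JS satisfies \eqref{goal} if and only if $\omega_{\lfloor n^{1/4}\rfloor}=O(\cR_*[x_n])$.
\end{prop}

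\paragraph{Illustration continued.}
For any functional satisfying Assumption~\ref{ass}, Corollary~\ref{cor}(b) gives \eqref{goal} for the original estimator in the cases \textit{(pe)} and \textit{(ep)}, and in the case \textit{(pp)} when $p+a\geq2$. With $N=n$ no restriction on $p+a$ is needed.

\section{Examples: point-wise and local average estimation}\label{sec:ex}
Let $\Hz=L^2[0,1]$ with $\psi_1=1$, $\psi_{2j}(t)=\sqrt2\cos(2\pi jt)$ and $\psi_{2j+1}(t)=\sqrt2\sin(2\pi jt)$. We discuss the case \textit{(pp)}, the only one of the three in which the cap matters. The symbol $\asymp$ means equality up to constant factors.

\paragraph{Point-wise estimation.}
Let $\ell(h)=h(t_0)$ and $p>1/2$. Since $[\ell]_{2j}^2+[\ell]_{2j+1}^2=2$, we have $T_k\asymp k^{1-2p}$ and $V_k\asymp k^{2a+1}$. Thus $\cR_k[x]\asymp\max(k^{1-2p},xk^{2a+1})$, and
\[
m_n^\diamond\asymp x_n^{-1/(2p+2a)},\qquad\cR_*[x_n]\asymp x_n^{(2p-1)/(2p+2a)} .
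\]
The left side of \eqref{side} has order $x_n^{-(2a+1)/(2p+2a)}=o(1/x_n)$. So all hypotheses of Theorem~3.1 of JS are met. Yet for $N=\lfloor n^{1/4}\rfloor$, Proposition~\ref{sharp} gives
\[
\cR[\hl_{\whm}]\geq rT_N\asymp n^{-(2p-1)/4}.
\]
If $p+a<2$, this exceeds $\cR_*[x_n]$ by a power of $n$. For instance, $p=1$ and $a=3/4$ give a risk of order at least $n^{-1/4}$, against the asserted $x_n^{2/7}$. With the original cap, \eqref{goal} therefore holds if and only if $p+a\geq2$. With $N=n$ it holds for all $p>1/2$ and $a>1/2$.

\paragraph{Local average estimation.}
Let $\ell(h)=b^{-1}\int_0^bh(t)\,dt$ with $0<b\leq1$. Then $[\ell]_j^2=O(j^{-2})$, so $T_k=O(k^{-2p-1})$ and $V_k=O(k^{2a-1})$. Corollary~\ref{cor} gives $\cR[\hl_{\whm}]=O\big(x_n^{(2p+1)/(2p+2a)}\big)$, for the original cap when $p+a\geq2$, and for $N=n$ whenever $p>0$ and $a>1/2$.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{std}}\label{app:std}
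\begin{proof}[Proof of (i)]
This is a case of the inequality of \citet{He}, and we recall a standard argument. Let $A,B$ be compact, self-adjoint and strictly positive, with $\ip{Ah,Ah}\leq\ip{Bh,Bh}$ for all $h$. If $B-A$ were not non-negative, it would have an eigenvector $u$ with eigenvalue $\lambda<0$. This leads to the contradiction
\[
0\leq\ip{Bu,Bu}-\ip{Au,Au}=\ip{(B-A)u,(B+A)u}=\lambda\ip{u,(B+A)u}<0 .
\]
Apply this to the pairs $(d^{-1}D,\Gamma)$ and $(\Gamma,dD)$, where $D\psi_j:=\gamma_j\psi_j$.
\end{proof}

\begin{proof}[Proof of (ii)]
This is the usual net argument, see \citet{Ve}. Passing to an orthonormal basis of the span of the coordinates, which can only lower $q$, we may assume that the vector is standard normal. Let $\Xi$ be its empirical second moment matrix minus the identity. We must show $\nv\Xi_s\leq1/2$. For a unit vector $u$, the variable $n(1+u^t\Xi u)$ is $\chi_n^2$. Chernoff's bound gives
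\[
P(|u^t\Xi u|>1/4)\leq\sum_{z\in\{3/4,\,5/4\}}(ze^{1-z})^{n/2}\leq2e^{-n/128}.
\]
A maximal $1/4$-separated subset $S$ of the unit sphere has at most $9^q$ points, by comparison of volumes. Every unit vector is within $1/4$ of $S$, so $\nv\Xi_s\leq\max_{u\in S}|u^t\Xi u|+\nv\Xi_s/2$. A union bound over $S$ ends the proof.
\end{proof}

\section{Proof of Proposition~\ref{sharp}}\label{app:sharp}
\begin{proof}[Proof of the lower bounds]
If $T_N>0$, take $\Gamma\psi_j=\gamma_j\psi_j$, and let $[h]_j=(r/T_N)^{1/2}[\ell]_j/\beta_j$ for $j>N$ and $[h]_j=0$ otherwise. This shows $\omega_N\geq rT_N$.

Now let $(h,\Gamma)$ be any pair in the definition of $\omega_N$. Under both slopes $h$ and $-h$, the response is independent of $[X]_\uN$ and has the same normal law. The estimator is a function of $(\bY,\bX_N)$, so its law is the same under both slopes. The average of its two mean squared errors is thus $\Ex\hl_{\whm}^{\,2}+\ell(h)^2\geq\ell(h)^2$.
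\end{proof}

\begin{proof}[Proof of the upper bound]
We keep the notation of the proof of Theorem~\ref{main}. By Step~4, only $n\geq n_0$ and the error on $\cE$ matter. If $\bar m\leq N$, then $\delta=cx$, so \eqref{balance} gives $\delta V_m+T_m\leq2\cR_*[x]$ and we are done. Otherwise $m=N<\bar m$, and
\[
cxV_N\leq\sum_{j\geq1}\frac{[\ell]_j^2}{\gamma_j}\min(cx,\theta_j)\leq2\cR_*[x].
\]
By \eqref{price}, it suffices to bound $\Ex\big(|\hl_N-\ell(\phi)|^2\mathbf 1_\cE\big)$ by $C(xV_N+\omega_N)$.

Choose $\phi_N$ in the span of $\psi_1,\dots,\psi_N$ so that $\ip{\phi_N,X}$ is the $L^2$-projection of $\ip{\phi,X}$ onto the span of $[X]_1,\dots,[X]_N$. Put $h:=\phi-\phi_N$ and $Z:=Y-\ip{\phi_N,X}$. Then $[\Gamma h]_\uN=0$, and $Z$ is centered, independent of $[X]_\uN$, and has variance at most $\tau^2$. On $\cE$ we have $\hl_N-\ell(\phi)=\ba_N^t\mathbf Z-\ell(h)$. Enlarging $\cE$ to the event \eqref{var} and conditioning on $\bX_N$ gives
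\[
\Ex\big((\ba_N^t\mathbf Z)^2\mathbf 1_\cE\big)\leq2d\tau^2V_N/n .
\]
For $\ell(h)$ we argue as in C\'ea's lemma. Lemma~\ref{std}(i) and the minimality of the projection give $\nv h_\gamma^2\leq d\,\Ex\ip{h,X}^2\leq d\,\Ex R^2\leq d^2r\theta_N$. Since $\beta_j\leq\gamma_j/\theta_N$ for $j\leq N$ and $[h]_j=[\phi]_j$ for $j>N$, it follows that $\nv h_\beta^2\leq(d^2+1)r$. Hence $\ell(h)^2\leq(d^2+1)\,\omega_N$.
\end{proof}

\end{document}
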